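# LIMITS TO THE IDENTIFICATION OF HEAVISIDE RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

We consider Elman networks with the Heaviside (sign) nonlinearity, unrestricted real inputs, and no zero row in the input matrix. Their known identification theory requires that no two rows of this matrix be parallel. If each of two networks with $n$ neurons has at most one pair of parallel rows, we show that observational equivalence is decided by the input sequences of length $4n+2$, and in polynomial time for rational parameters. With three parallel rows, or two parallel pairs, the worst-case length is of exact order $3^n$ and equivalence is PSPACE-complete.

## 1. INTRODUCTION

Before a dynamic model is estimated, one needs to know which parameter values describe the same input-output behavior and how long two different behaviors can look alike. For linear state space systems both questions have classical answers. For recurrent neural networks the structure theory begins with Albertini and Sontag (1993) and Albertini and Dai Pra (1995). They assume that the nonlinearity has an independence property and that the input matrix is admissible, i.e., that its rows are nonzero and distinct up to sign.

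Al-Falou and Trummer (2003) extended this theory to the Heaviside function. They showed that equivalent minimal networks differ essentially by permutations, sign changes, and positive scalings. For this they need *strong admissibility*: no two rows of the input matrix are parallel. This excludes, among others, every network with a scalar input and more than one neuron.

In this paper we determine how many parallel rows a tractable theory can tolerate. For an input matrix without zero rows, call the number of rows that must be deleted to make it strongly admissible its *defect*. The description by permutations and scalings already fails at defect one (Example 3.1). Nevertheless, two networks of dimension $n$ and defect at most one that agree on all inputs of length $4n+2$ agree forever, and for rational parameters this can be tested in polynomial time (Theorem 4.4). At defect two we construct networks that differ in a single weight, have the least dimension possible for their input-output maps, and are first distinguished at a time of order $3^n$. No pair of Heaviside networks needs more than a constant multiple of this time. Moreover, equivalence becomes PSPACE-complete (Theorem 4.3). Hence, unless NP = PSPACE, no efficiently verifiable family of transformations describes equivalence at defect two.

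Threshold networks without inputs are known to have exponentially long transients (Goles and Olivos, 1981) and to simulate polynomial space (Orponen, 1996); their observability is studied by Sun, Ching, and Akutsu (2026). In our setting an unbounded input reaches every neuron and can be used to probe its threshold, and the question is when a long computation can be hidden from such probes. For rectified linear networks equivalence is undecidable (Chen et al., 2018). The time needed to distinguish two models is studied for other model classes, under the name of length complexity, by Chen, Ma, and Li (2025). We know of no earlier bounds in terms of parallel rows.

The positive result rests on a theorem of Sylvester–Gallai type: two nonzero linear combinations of Heaviside functions with disjoint supports come from a single pencil of hyperplanes (Theorem 3.2). The closest result we know is that of Yagi and Yoshinaga (2025, Theorem 4.3), who use the Sylvester–Gallai theorem to classify the combinations that take only two values off their hyperplanes. Our use of Euler's formula follows Melchior (1941) and its two-colored versions in Chakerian (1970) and Pach and Pinchasi (2000).

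## 2. NOTATION AND DEFINITIONS

Let $H(s)$ be $1$, $0$, or $-1$ according as $s$ is positive, zero, or negative. This is the convention of Al-Falou and Trummer (2003). A system $\Sigma=(A,B,C)$ of dimension $n$ evolves by

$$x(t+1)=H(Ax(t)+Bu(t)),\qquad y(t)=Cx(t), \tag{1}$$

where $H$ acts componentwise, $x(0)\in\mathbb R^n$, and the inputs $u(t)\in\mathbb R^m$ are arbitrary. We write $B_i'$ for the $i$th row of $B$ and $x^+$ for the next state. Whenever we speak of the outputs of a system, an initial state is understood to be given.

**DEFINITION 2.1.** *Let $B$ have no zero row. Two neurons belong to the same class if their rows of $B$ are parallel. The defect of the system is $n$ minus the number of classes.*

Thus defect zero is strong admissibility, and defect one means exactly one parallel pair. Defect two means one class of three neurons or two classes of two.

**Remark 2.2.** Multiplying a row of $(A,B)$ by a positive number changes no trajectory. Changing the sign of a state coordinate changes no output. We may therefore assume that parallel rows are equal. Alternatively, we may give them different lengths, so all our examples can be taken to be admissible.

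**DEFINITION 2.3.** *The separation time of two systems is the least $t$ such that $y(t)\ne\tilde y(t)$ for some input sequence. If there is no such $t$, it is infinite and the systems are observationally equivalent. We denote by $T_k(n)$ the supremum of the finite separation times of pairs of $n$-dimensional systems of defect at most $k$, with any numbers of inputs and outputs.*

**DEFINITION 2.4.** *A system is minimal at $x(0)$ if no system (1) of smaller dimension, with any input matrix and initial state, has the same input-output map. It is minimal if this holds for every $x(0)$.*

Corollary 4.6 of Al-Falou and Trummer (2003) concerns two minimal systems of the same dimension, of which the first is strongly admissible. It states that they are equivalent if and only if

$$\tilde A=G\Lambda AG',\quad \tilde B=G\Lambda B,\quad \tilde C=CG',\quad x(0)-G'\tilde x(0)\in\ker C\cap\ker A \tag{2}$$

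for a signed permutation matrix $G$ and a positive diagonal matrix $\Lambda$. Our proofs do not use this result.

**DEFINITION 2.5.** *A Heaviside sum is a finite sum $\sum_i\alpha_iH(\ell_i(u))$ with nonconstant affine functions $\ell_i$ on $\mathbb R^m$. After terms with the same zero set have been merged and terms with coefficient zero discarded, the remaining sets $\{\ell_i=0\}$ are its jump hyperplanes.*

A Heaviside sum vanishes identically if and only if it has no jump hyperplane. For a fixed state $x(t)$, the map $u(t)\mapsto y(t+1)$ of an $n$-dimensional system jumps across at most $n$ hyperplanes.

## 3. SOME RESULTS ON HEAVISIDE SUMS

We first show how a single parallel pair produces new equivalences.

**Example 3.1.** Let $n=6$, $u=(v,w)$, and $x(0)=0$. Put $a=x_2-x_1$ and $b=x_4-x_3$. For $\theta=\pm1$ consider

$$x_j^+=H(jv+w)\ \ (j\le4),\qquad x_{5,6}^+=H(w\pm(a+\theta b)),\qquad y=(x_1,\dots,x_4,\,x_5+x_6).$$

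If $a^+\ne0$, then $u\neq0$ and $w=-\lambda v$ with $\lambda\in[1,2]$. If $b^+\ne0$, the same holds with $\lambda\in[3,4]$. Hence $ab=0$ at all times. Because $x_5^++x_6^+$ depends on the state only through $|a+\theta b|$, the two systems are equivalent.

From any state, the input $(2,-3)$ gives $a=2$ and $b=0$. The next output then jumps across six distinct lines, so both systems are minimal. In (2), the equation for $\tilde C$ forces $G$ to be the identity or the transposition of neurons 5 and 6. The equation for $\tilde B$ then gives $\Lambda=I$, and hence $\tilde A=\pm A$, which is false. Thus (2) fails at defect one.

The example uses two Heaviside sums with disjoint supports whose jump lines are concurrent. The next theorem shows that disjoint supports always arise from concurrent or parallel hyperplanes.

**THEOREM 3.2.** *Let $a$ and $b$ be Heaviside sums, neither identically zero, with $a(u)b(u)=0$ for all $u\in\mathbb R^m$. Then they have no jump hyperplane in common. Their jump hyperplanes, taken together, are all parallel or all contain a common affine subspace of codimension two.*

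**Proof.** We pass to an arrangement of great circles and derive a contradiction from Euler's formula.

(i) *Reduction to the sphere.* Take a point of a jump hyperplane of $a$ that lies on no other jump hyperplane of $a$ or $b$. On a short transversal segment the two functions take the values $a_0+s\alpha$ and $b_0+s\beta$, where $s\in\{-1,0,1\}$ and $\alpha\ne0$. A quadratic polynomial with three zeros vanishes, so $b_0=\beta=0$. This proves the first assertion and shows that $b$ vanishes on both sides of the point.

The second assertion holds if the affine functions defining the jump hyperplanes span a space of dimension at most two. Suppose that they do not. Homogenize them to linear forms on $\mathbb R^{m+1}$. The corresponding extensions of $a$ and $b$ have product zero off the hyperplane at infinity. Restrict them to the unit sphere of a generic three-dimensional subspace.

The jump hyperplanes become distinct great circles with no point common to all. Color those of $a$ red and those of $b$ blue. They divide the sphere into vertices, edges, and cells. The function $a$ changes across an edge exactly when the edge is red, and $b$ exactly when it is blue. The transversal argument gives

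$$a=0\text{ on every cell with a blue edge},\qquad b=0\text{ on every cell with a red edge}. \tag{3}$$

The blue circles have no common point. Otherwise some red circle would miss that point and cross every region formed by the blue circles, and (3) would make $b$ zero on all of them. Thus the blue circles alone divide the sphere into convex polygons, each contained in an open hemisphere. The same holds for the red circles. In particular, every cell has at least three edges.

(ii) *Tips, zones, and sides.* Call a vertex or cell *mixed* if it has edges of both colors. At a mixed vertex, a maximal run of consecutive edges of one color is a *tip*. By central symmetry, the number of tips at the vertex is a multiple of four. Every tip has at least two edges, since by (3) a single red edge between two blue ones would have $a=0$ on both sides.

Near any vertex, $b$ is a constant plus terms that change sign between opposite sectors. At a mixed vertex, (3) shows that $b$ vanishes on a pair of opposite sectors, so the constant is zero. Hence

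$$\text{at a mixed vertex, } a \text{ and } b \text{ take opposite values on opposite sectors.} \tag{4}$$

Similarly, at a vertex on exactly two circles,

$$\text{the sums of } a \text{ over the two pairs of opposite sectors are equal.} \tag{5}$$

Let $Q$ be one of the polygons formed by the blue circles. Every mixed vertex lies on at least two blue circles. A red circle through the interior of $Q$ therefore meets $Q$ in a segment joining two corners, which we call a *chord*. A red *zone* is a connected component of the union of the closed chords of one polygon $Q$. Blue zones are defined symmetrically. Every tip belongs to exactly one zone. The tips of a zone lie at distinct corners of $Q$, and at least two chords end at each of them. So a zone has $c\ge3$ tips.

These tips cut the boundary of $Q$ into $c$ arcs. Since the zone is connected, different arcs border different regions of its complement in $Q$. The rest of the boundary of such a region is a path in the zone joining two consecutive tips. We call these $c$ paths the *sides* of the zone. The regions bordering no arc are cells with red edges only, and every such cell arises in this way.

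The sides of all zones are exactly the maximal paths of one color in the boundaries of mixed cells. Indeed, no other zone of $Q$ touches a side, so the side borders a single cell, whose boundary continues in the other color at both ends. Conversely, each such maximal path begins with the first or last edge of a tip.

A side is *straight* if it is a single edge, and *bent* otherwise. It is straight exactly when its two tips are joined by a chord, because no chord can cross a chord joining consecutive tips.

Give each edge of a red side the sign of $a$ on the cell lying across the edge from the mixed cell. This sign is nonzero, as $a$ vanishes on the mixed cell. For blue sides use $b$. We need four further terms.

- A tip is *reversing* if its first and last edges have different signs. A tip with two edges is not reversing.
- A side is *twisted* if its first and last edges have different signs.
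- A side is *plain* if it is straight and neither of its tips is reversing.
- A mixed cell is *narrow* if it has exactly two sides. These sides are then called opposite. They cannot both be straight.

(iii) *Charges.* Let $V$, $Z$, $E$, and $F$ be the numbers of mixed vertices, zones, tips, and mixed cells. Detach every tip from its vertex and join it back by a short new edge. The zones become disjoint connected plane graphs. Contracting each of them, together with the cells it encloses, gives

$$V+Z-E+F=2.$$

Give charge $12-3d$ to a mixed vertex with $d$ tips, charge $12-3c$ to a zone with $c$ tips, and charge $12-6s$ to a mixed cell with $s$ sides. Each of $d$, $c$, and $s$ sums to $E$. The total charge is therefore $24$. Move charge by the following rules.

- **(R1)** Through every side of a mixed cell that is not narrow, the zone of that side pays $1$ to the cell.
- **(R2)** Let $e$ and $f$ be opposite sides. The zone of $e$ pays $1$ to the zone of $f$ if $e$ is plain, or if $f$ is twisted and $e$ is not. We then say that $f$ *receives*.
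- **(R3)** At a vertex with at least eight tips, the zone of each tip pays the vertex $2$ if both sides ending in that tip receive, and $1$ otherwise.

Every plain side pays $1$. Only bent sides receive, and two opposite sides never both receive. We show that no final charge is positive, which is the desired contradiction.

A narrow cell keeps charge zero. Any other mixed cell has $s\ge4$ and ends with $12-5s<0$. A vertex with four tips keeps charge zero. At a vertex with $d\ge8$ tips, two adjacent tips end two sides of one mixed cell, so they cannot both pay $2$. The vertex ends with at most $12-3d+3d/2\le0$.

(iv) *The zones.* By symmetry consider a red zone, with its tips numbered cyclically. If $c\ge6$, it ends with at most $12-3c+c\le0$. If $c=3$, it is a triangle with three plain sides and ends with at most zero.

Let $c=4$. The initial charge is zero, so it suffices to find as many plain sides as bent ones. Suppose that side 34 is bent. Then the chords 31, 32, 41, and 42 are present, and tips 3 and 4 have two edges each. If side 12 is also bent, all tips have two edges, and sides 23 and 41 are plain. Otherwise let $p,q,r$ be the values of $a$ on the triangles along sides 41, 12, 23. By (3) and (5), $q=p+r$. So $q$ has the sign of $p$ or of $r$, and side 41 or side 23 is plain.

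Let $c=5$. The initial charge is $-3$, so we may assume that sides 23, 34, 45, and 51 all receive. They are bent, and tips 3, 4, 5 each need two chords. Hence the zone is the pentagram on its five tips, possibly together with the chord 12. If side 12 is plain, the final charge is at most $-3+4-1=0$. Assume that it is not plain.

We claim that no side of the zone is twisted. Let $a_i$ be the value of $a$ on the triangular point of the pentagram at tip $i$. Let $\nu$ be its value in the notch between points 1 and 2, next to the crossing of the chords 13 and 25. The corresponding values in the other four notches are zero. Applying (5) at the five crossings gives

$$a_2+a_3=a_3+a_4=a_4+a_5=a_5+a_1=a_1+a_2-\nu .$$

Thus $a_1=a_2=a_4=:p$, $a_3=a_5=:q$, and $\nu=p-q$. If chord 12 is absent, then $\nu=0$. If it is present, tip 1 or tip 2 is reversing, so $\nu p<0$. In both cases $q=p-\nu$ has the sign of $p$, which proves the claim. By (R2), the blue sides opposite to 23, 34, 45, and 51 are therefore plain.

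If one of the five vertices has at least eight tips, (R3) leaves at most $-3+5-2$ when side 12 receives, and at most $-3+4-1$ when it does not. If the cell of side 12 is not narrow, (R1) leaves at most $-3+4-1$.

In the remaining case the five opposite blue sides form a closed path, and each of the five vertices has exactly two blue tips. One of these tips ends a plain side, so by (4) neither is reversing. Again by (4), the two edges of the closed path that meet at the vertex have opposite signs. The sign thus changes at five vertices and is constant along four straight sides. Since the path is closed, its fifth side is twisted. So side 12 pays under (R2), and the final charge is at most $-3+4-1=0$. ■

**Remark 3.3.** The signs are essential in this proof. Color red the ten great circles perpendicular to the threefold axes of an icosahedron, and blue the six perpendicular to its fivefold axes. Every mixed vertex then lies on two circles of each color, although the circles are not concurrent.

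## 4. IDENTIFICATION OF NETWORKS WITH PARALLEL ROWS

The main results are Theorems 4.3 and 4.4. We prepare the first by two lemmas. A *clock* of size $N$ is an autonomous network $\xi(t+1)=H(F\xi(t))$ with $F\in\mathbb Z^{N\times N}$ and $\xi(0)\in\{-1,0,1\}^N$. Its *alarm time* $\tau\le\infty$ is the first time at which $\xi_1=0$.

**LEMMA 4.1.** *There is a constant $c>0$ such that, for every sufficiently large $N$, some clock of size $N$ has a finite alarm time $\tau\ge c\,3^N$.*

**Proof.** Let $L$ be large, $r=\lceil\log_3(2L)\rceil$, and $\ell=L-r-2$. Let $\mathcal W$ be the set of words of length $\ell$ over $\{0,1,2\}$ without $r$ consecutive twos. By a union bound,

$$|\mathcal W|\ge3^\ell(1-\ell3^{-r})\ge3^\ell/2.$$

Order $\mathcal W$ numerically, with the first digit least significant. Call a digit *raisable* if it is $0$, or if it is $1$ and is not followed by $r-1$ twos. Since $\mathcal W$ is closed under lowering digits, the successor of a word is obtained by increasing its first raisable digit by one and setting all earlier digits to zero.

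We generate a sequence $s_0,s_1,\dots$ beginning with the block $0^\ell\,0\,2^r\,0$ of length $L$. At step $t$ a finite control in state $q_t$ reads four bits $\gamma_t$. They record whether $s_t\ge1$, whether $s_t=2$, whether the next $r-1$ digits are twos, and whether the next $r$ digits are twos. Call the last bit the *signal*. The control writes $s_{t+L}$ as follows, starting in the state *add*.

- *Add.* On the signal, write $s_t$ and pass to *stop*. Otherwise, if $s_t$ is raisable, write $s_t+1$ and pass to *copy*; if it is not, write $0$.
- *Copy.* Write $s_t$, and pass to *skip* on the signal.
- *Skip.* Write $s_t$, and pass to *add* if $s_t=0$.
- *Stop.* Write $s_t$.

In a block $\omega\,0\,2^r\,0$ with $\omega\in\mathcal W$, the first signal occurs at the zero following $\omega$. Each round of $L$ steps therefore replaces $\omega$ by its successor, and the control stops on the last word. This takes at least $L(|\mathcal W|-1)\ge3^L/108-L$ steps.

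We realize the process with $L+O(1)$ neurons, using the standard threshold implementation of a finite control (Minsky, 1967). One neuron is constantly $1$ and supplies biases. Truth values are stored as $\pm1$. At time $t$, a shift register of $L-2$ neurons holds $s_{t+2}-1,\dots,s_{t+L-1}-1$, and four neurons hold $\gamma_{t+1}$. One further neuron for each pair $(q,\gamma)$ records whether $(q_t,\gamma_t)=(q,\gamma)$.

Every function of $(q_t,\gamma_t)$ is affine in the pair neurons. This includes $s_{t+L}-1$ and the indicator of $q_{t+1}=q$. The register can thus be updated, because $H$ fixes $-1$, $0$, and $1$. The bits of $\gamma_{t+2}$ are threshold functions of the register. Each pair neuron is updated by a conjunction, which is again a threshold function.

Finally, $\xi_1$ starts at $1$ and is updated to $0$ if $q_t$ is *stop* and to $1$ otherwise. Clearing denominators makes all weights integers. The number of neurons exceeds $L$ by a constant. ■

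**LEMMA 4.2.** *From a clock of size $N$ with alarm time $\tau\le\infty$ one can compute, in polynomial time, a pair of systems with two inputs and integer parameters of each of the following kinds.*

*(i) The dimension is $N+6$ and the separation time is $\tau+2$. The defect is two, with one class of three neurons. The systems differ in one entry of $A$, and both are minimal at their common initial state.*

*(ii) The dimension is $N+11$ and the separation time is $\tau+3$. The defect is two, with two classes of two neurons.*

*(iii) The dimension is $N+10$ and the separation time is $\tau+2$. The defect is four, and both systems are minimal.*

**Proof.** Write $u=(v,w)$. All systems contain the observed neurons

$$\begin{aligned}
h_1^+&=H(v+w),\qquad h_2^+=H(2v+w),\qquad h_3^+=H(g+3v+w),\\
\xi_j^+&=H\big((F\xi)_j+(j+3)v+w\big),\qquad j=1,\dots,N,
\end{aligned}\tag{6}$$

where $g=h_1+2h_2+4h_3$. They start from $h=0$ and the initial state of the clock. Put $\varphi=6(2g+\xi_1)$.

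On $\{-1,0,1\}^3$ the form $g$ vanishes only at $h=0$. Hence $g^+=0$ if and only if $u=0$ and $g=0$. So $g(t)=0$ exactly when all earlier inputs were zero, and then $\xi$ has followed the clock. Consequently,

$$|\varphi(t)|\ge6\ \text{ for } t<\tau \text{ and all inputs},\qquad \varphi(\tau)=0\ \text{ for zero inputs if }\tau<\infty. \tag{7}$$

(i) Add neurons $o_1,o_2,\eta$ with initial values $1,-1,1$. Observe $d=o_1-o_2$, and set

$$o_1^+=H(\eta+d+v),\qquad o_2^+=H(\eta-d+v),\qquad \eta^+=H(\varphi+\theta o_1+v). \tag{8}$$

The two systems have $\theta=0$ and $\theta=2$. Always $d\in\{0,1,2\}$, and

$$d^+\ne0\quad\text{implies}\quad d\ne0\ \text{ and }\ |v|\le3. \tag{9}$$

Consider the statement

$$d(t)=\tilde d(t),\qquad\text{and}\qquad \eta(t)=\tilde\eta(t)\ \text{ if } d(t)\ne0. \tag{10}$$

It holds at $t=0$, and at any $t$ it implies $d(t+1)=\tilde d(t+1)$. If this common value is nonzero and $t<\tau$, then $|\theta o_1+v|\le5<|\varphi|$ at time $t$, by (7) and (9). In that case $\eta(t+1)=H(\varphi(t))$ in both systems. Thus (10) holds for $t\le\tau$, and the outputs agree through time $\tau+1$.

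If $\tau$ is finite, use zero inputs before time $\tau$ and then $v(\tau)=-1/2$. This keeps $(o_1,o_2)=(1,-1)$ and gives $\eta(\tau+1)=H(\theta-1/2)$. With $v(\tau+1)=2$ we obtain $d(\tau+2)=1-\eta(\tau+1)$, which separates the systems.

For minimality, suppose that a system $\hat\Sigma$ of dimension at most $N+5$ has the same input-output map as one of ours. Whenever $d(t)\ne0$, the map $u(t)\mapsto y(t+1)$ jumps across $N+5$ distinct lines, one for each of the neurons $h,\xi,o_1,o_2$. So $\hat\Sigma$ has exactly $N+5$ neurons, one switching on each line.

By Remark 2.2 we may take its input rows to be $(j,1)$ for $j=1,\dots,N+3$, and $(1,0)$ twice. The jump across a line is twice the corresponding column of $\hat C$, and the jumps across the two parallel lines are opposite. The assignment of neurons to lines is therefore the same for all input histories. After renumbering,

$$\hat x(t+1)=(h,\xi,o_1,o_2)(t+1)\qquad\text{whenever } d(t)\neq0 .$$

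Now take $u(0)=(0,\pm R)$ and $u(1)=(0,R)$ with $R$ large. Both histories keep $d=2$ and lead to the same $\hat x(2)$, but they give $\eta(2)=\pm1$. The input $v(2)=2$ then produces different outputs $d(3)=1-\eta(2)$, a contradiction.

(ii) Keep $o_1,o_2$ and the outputs. Replace the neuron $\eta$ by the linear form $\eta=(q_1-q_2)/2$, and add six neurons, initially zero, with

$$\begin{aligned}
k_1^+&=H(w-v), & k_3^+&=H(2\varphi+w-2v),\\
k_2^+&=H(w-3v), & k_4^+&=H(2\varphi+w-4v),
\end{aligned}$$

$$q_{1,2}^+=H\big(\theta(k_3-k_4)\pm(k_1-k_2)+w\big),\qquad\theta\in\{0,2\}.$$

Statement (9) remains true. If $k_1^+\ne k_2^+$ and $k_3^+\ne k_4^+$, then $w=\lambda v$ and $w+2\varphi=\mu v$ with $\lambda\in[1,3]$ and $\mu\in[2,4]$. This gives $2|\varphi|\le3|v|$.

By (7) and (9), the product $(k_1-k_2)(k_3-k_4)$ therefore vanishes at every time $t\le\tau$ with $d(t)\ne0$. Then $\eta(t+1)$ does not depend on $\theta$. So (10) holds for $t\le\tau+1$, and the outputs agree through time $\tau+2$. If $\tau$ is finite, zero inputs followed by $u(\tau)=(1/5,1/2)$ and $u(\tau+1)=0$ give $d(\tau+2)=2$ and $\eta(\tau+2)=1-\theta/2$. The input $v(\tau+2)=2$ separates the systems.

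(iii) To (6) add the neurons

$$\kappa^+=H(\kappa+w-v),\qquad k_{1,2}^+=H(v\pm\kappa),\qquad k_{3,4}^+=H(v+\varphi\pm\kappa),$$

$$o_{1,2}^+=H\big(w\pm(k_1-k_2+\theta(k_3-k_4))\big),\qquad\theta=\pm1.$$

Initially $\kappa=1$ and the others are zero. Observe $o_1+o_2$ and every neuron other than $o_1,o_2$. As in Example 3.1, the next outputs agree for all inputs exactly when $(k_1-k_2)(k_3-k_4)=0$. By (7) this holds through time $\tau$ and fails at time $\tau+1$ for zero inputs.

From any initial state, two inputs $(0,R)$ with $R$ large give $\kappa=1$, $\varphi=90$, $k_1-k_2=2$, and $k_3=k_4$. The next output jumps across $N+10$ distinct lines, so both systems are minimal. ■

**THEOREM 4.3.**

*(i) There is a constant $c>0$ such that, for all $k\ge2$ and all sufficiently large $n$,*

$$c\,3^n\le T_k(n)\le2\cdot3^n .$$

*(ii) For each $k\ge2$, observational equivalence of systems of defect at most $k$, with rational parameters and initial states, is PSPACE-complete.*

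*The lower bound and the hardness hold for pairs of each of the three kinds in Lemma 4.2.*

**Proof.** (i) The lower bound follows from Lemmas 4.1 and 4.2. The upper bound is the argument of Moore (1956). The two systems together have at most $2(3^n+1)$ reachable states. Partition these states according to their responses, through time $t$, to all inputs. The partitions become finer as $t$ grows, and once two consecutive ones coincide they never change again. If any two states are ever separated, the partition for $t=0$ has at least two blocks. Hence the last refinement occurs by time $2\cdot3^n$.

(ii) Inequivalence can be verified in nondeterministic polynomial space. One guesses the successive pairs of states and checks each transition by linear programming. By Savitch (1970), nondeterministic and deterministic polynomial space coincide, so the problem lies in PSPACE.

For hardness we use the usual simulation of a polynomial-space Turing machine with an absorbing accepting state. One step of the machine is computed by a layered Boolean circuit of polynomial size. Replace the gates by neurons with values $\pm1$, using a constant neuron for biases, and feed the last layer into the first. Initialize every layer with its value on the initial configuration. The last layer then runs through the subsequent configurations, holding each for as many steps as there are layers.

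Add a neuron $\xi_1$ that changes from $1$ to $0$ upon acceptance. The resulting clock has $\tau=\infty$ exactly when the machine does not accept. Lemma 4.2 completes the reduction, since PSPACE is closed under complement. ■

We now show that defect two cannot be replaced by defect one. No minimality is assumed.

**THEOREM 4.4.** *For all $n\geq 1$,*

$$n\le T_0(n)\le T_1(n)\le4n+2 .$$

*Observational equivalence of two $n$-dimensional systems of defect at most one, with rational parameters and initial states, can be decided in polynomial time.*

**Proof.** For the lower bound take $x(0)=0$, $y=x_n$, and

$$x_1^+=H(\pm(v+w)),\qquad x_i^+=H(x_{i-1}+iv+w)\quad(i\ge2).$$

The choice of sign cannot affect $x_i$ before time $i$. The input $(0,1)$ followed by zeros reveals it at time $n$. The rest of the proof has four parts.

(i) *The joint system.* Run the two systems side by side, with joint state $x\in\mathbb R^N$, $N=2n$. Put $z=\operatorname{diag}(A,\tilde A)x$ and regard each $z_i$ as a linear form in $x$. Classes now refer to the joint input matrix, again written $B$, and by Remark 2.2 the rows in a class are equal. A class has at most four neurons. If it has four, it contains the parallel pair of each system, and every other class has at most one neuron from each system.

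For $S\subseteq\mathbb R^N$ let

$$\operatorname{Pre}(S)=\{x:\ H(z+Bu)\in S\text{ for all }u\}.$$

This operation commutes with intersections. Put

$$Z_0=\ker(C,-\tilde C),\qquad Z_{t+1}=Z_t\cap\operatorname{Pre}(Z_t).$$

Then $Z_t$ is the set of joint initial states with separation time greater than $t$. The sequence is constant as soon as two consecutive terms agree. We must show that it decreases strictly at most $2N+2$ times.

Call a set *linear* if it is a subspace or is empty. For a linear form $a=\sum_i a_ix_i$ define the Heaviside sum

$$a[x](u)=\sum_ia_iH(z_i+B_i'u).$$

Then $x\in\operatorname{Pre}(\ker a)$ means $a[x]\equiv0$. This holds exactly when, within each class, the coefficients $a_i$ sum to zero on every block of neurons with equal $z_i$. Call $a$ *balanced* if its coefficients sum to zero on every class, i.e., if $a[0]\equiv0$. If $a$ is not balanced, $\operatorname{Pre}(\ker a)$ is empty.

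A block with sum zero cannot contain exactly one nonzero coefficient. So the neurons of a class with $a_i\ne0$ must all have the same $z_i$, or must form two pairs, each with equal $z_i$ and sum zero. It follows that $\operatorname{Pre}(\ker a)$ is linear unless two different pairings of a four-element class have sums zero. This happens only when the coefficients on that class are $\lambda,\lambda,-\lambda,-\lambda$ in some order, with $\lambda\neq0$. Call such a form *special*.

As long as $Z_t$ is a subspace defined by forms that are not special, $Z_{t+1}$ is linear. If the sequence becomes constant or empty during this phase, it decreases at most $N+1$ times. Otherwise a special form occurs among the equations of a subspace $Z_s$ with $\dim Z_s\le N-s$.

Number the four-element class so that neurons 1, 2 belong to the first system and 3, 4 to the second. Put $\delta=z_1-z_2$ and $\tilde\delta=z_3-z_4$. The two pairings of the special form define subspaces $X$ and $X^*$, and $Z_{s+1}\subseteq Y:=X\cup X^*$. Up to exchanging 3 and 4, there are two possibilities:

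$$\begin{aligned}Y&=\{z_1=z_3,\ z_2=z_4\}\cup\{z_1=z_4,\ z_2=z_3\}\\&=\{z_1+z_2=z_3+z_4\}\cap\{(\delta-\tilde\delta)(\delta+\tilde\delta)=0\},\end{aligned} \tag{11}$$

or

$$\begin{aligned}Y&=\{z_1=z_2,\ z_3=z_4\}\cup\{z_1=z_3,\ z_2=z_4\}\\&=\{\delta=\tilde\delta\}\cap\{\delta\,(z_1-z_3)=0\}.\end{aligned} \tag{12}$$

(ii) *Predecessors within $Y$.* Call the intersection of $Y$ with a linear set *$Y$-linear*. We use the following observation.

(P) Suppose that a condition on $x\in Y$ depends only on which $z_i$ of one class coincide, and holds when they all coincide. Then it defines a $Y$-linear set.

Indeed, for a class of at most two neurons the condition is void or reads $z_i=z_j$. For the four-element class it defines one of $Y$, $X$, $X^*$, and $X\cap X^*$. Applying (P) class by class, we find that $Y\cap\operatorname{Pre}(U)$ is $Y$-linear for every linear set $U$.

Next let $a$ and $b$ be linear forms. We claim that if both are balanced, then

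$$Y\cap\operatorname{Pre}(\{ab=0\})=Y\cap\big(\operatorname{Pre}(\ker a)\cup\operatorname{Pre}(\ker b)\big), \tag{13}$$

and that otherwise the left-hand side is $Y$-linear.

Call $x\in Y$ *proper* if $a[x]\,b[x]\equiv0$ although neither factor vanishes identically. If no point is proper, then (13) holds and the claim follows, since an unbalanced form contributes the empty set.

Suppose that $x$ is proper, and apply Theorem 3.2. On $Y$ each class supplies at most two distinct hyperplanes. If all jump hyperplanes were parallel, $a[x]$ and $b[x]$ would thus have exactly one each, and their product would not vanish. So all jump hyperplanes pass through a point $u^*$. Each class then supplies at most one jump hyperplane to each sum, and its coefficient is the sum of the coefficients over the class. Therefore

$$a[x](u)=a[0](u-u^*),\qquad b[x](u)=b[0](u-u^*)\qquad\text{for all }u. \tag{14}$$

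It follows that $0$ is proper and that neither form is balanced. Hence every point of $Y\cap\operatorname{Pre}(\{ab=0\})$ is proper, and this set consists exactly of those $x\in Y$ that satisfy (14) for some $u^*$.

Now (14) is equivalent to two conditions for every class $K$. First, $K$ supplies at most one jump hyperplane to each of $a[x]$ and $b[x]$. This is $Y$-linear by (P). Second,

$$\sum_{i\in K}a_i(z_i+B_i'u^*)=0,\qquad\sum_{i\in K}b_i(z_i+B_i'u^*)=0. \tag{15}$$

Given the first condition, each equation in (15) is automatic if $K$ supplies no jump hyperplane to the sum concerned, and otherwise says that this hyperplane contains $u^*$. The points $x$ for which all equations (15) have a common solution $u^*$ form a subspace. This proves the claim.

(iii) *An invariant family.* Consider the sets

$$Y\cap U\cap(\ker\delta\cup W),\qquad U\text{ linear},\quad W\text{ a subspace}. \tag{16}$$

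They include the $Y$-linear sets. Two of them are intersected by intersecting their sets $U$ and their sets $W$. We show that $Y\cap\operatorname{Pre}(S)$ has the form (16) whenever $S$ does. Since $\ker\delta\cup W$ is an intersection of sets $\{\delta b=0\}$, it suffices to treat $S=U$, $S=\{\delta b=0\}$, and $S=Y$. The first case was settled in (ii).

Let $S=\{\delta b=0\}$. By (ii) we may assume that $\delta$ and $b$ are balanced. The form $\delta$ involves only states of the first system, whose only parallel pair is 1, 2. Hence $\delta=\lambda(x_1-x_2)$ for some $\lambda$. If $\lambda=0$, then $S$ is the whole space. Otherwise

$$\operatorname{Pre}(\ker\delta)=\{z_1=z_2\}=\ker\delta,$$

and (13) has the form (16).

Let $S=Y$. Case (12) is covered by the preceding cases. In case (11) we may assume by (ii) that $\delta-\tilde\delta$ and $\delta+\tilde\delta$ are balanced. Then so are $\delta$ and $\tilde\delta$, and as before they involve only $x_1,\dots,x_4$. Membership in the right-hand side of (13) is now a condition of type (P), so the set is $Y$-linear.

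We have $Z_{s+1}=Y\cap Z_s\cap\operatorname{Pre}(Z_s)$. By induction, for $t>s$,

$$Z_t=Y\cap U_t\cap(\ker\delta\cup W_t)$$

with decreasing linear sets $U_t\subseteq Z_s$ and decreasing subspaces $W_t$. The former can decrease at most $N-s+1$ times and the latter at most $N$ times. Altogether $Z_t$ decreases at most

$$(s+1)+(N-s+1)+N=4n+2$$

times.

(iv) *The algorithm.* Represent the preceding sets by lists of linear forms without repetitions. Observation (P) produces only differences $z_i-z_j$, and the lists for $W_t$ contain only such differences. Apart from the rows of $(C,-\tilde C)$, every other form on the lists arises by eliminating $u^*$ from (15), for the pair $(\delta-\tilde\delta,\delta+\tilde\delta)$ or a pair $(\delta,z_i-z_j)$. Thus only polynomially many forms occur, each of polynomial size.

To select the case in (ii) we must test whether $0$ is proper. By Theorem 3.2 this requires the normals of the jump hyperplanes of $a[0]$ and $b[0]$ to span at most a plane. If they do, we evaluate the product on the $O(n)$ rays and sectors of that plane. We can therefore compute $Z_{4n+2}$ and test whether it contains the joint initial state in polynomial time. ■

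The two theorems combine as follows.

**COROLLARY 4.5.** *The function $T_k(n)$ is of exact order $n$ for $k\le1$ and of exact order $3^n$ for $k\ge2$. Unless NP = PSPACE, equivalence of rational admissible systems cannot be characterized by certificates of polynomial size that can be checked in polynomial time, such as the pair $(G,\Lambda)$ in (2). This holds already for systems of defect two that are minimal at their initial states, and for minimal systems of defect four.*

**Remark 4.6.** The separating inputs in Lemma 4.2(i) can be taken with $w=0$. Deleting the second input shows that the order $3^n$ and PSPACE-completeness also hold for admissible systems with a scalar input, where all rows are parallel.

**Remark 4.7.** Our separating inputs begin with a long run of exact zeros. At defect two, a separation time of at least $c\,2^n$ can also be attained by an open set of inputs.

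To see this, carry out Lemma 4.1 with digits $0,1$, with $r=\lceil\log_2(2L)\rceil$, and with ones in place of twos. A digit is now raisable if it is $0$ and is not followed by $r-1$ ones. Store digits as $\pm1$, and let $\xi_1$ change to $-1$ at the alarm time $\tau\ge c\,2^N$. All neurons of this clock take the values $\pm1$. Let $\kappa$ be its constant neuron. Replace (6) by

$$h_1^+=H(\kappa+v+w),\qquad h_2^+=H(-\kappa+2v+w),$$

$$\xi_j^+=H\big(M(F\xi)_j+M^2\xi_j(0)\,g+(j+3)v+w\big),$$

where $g=h_1+h_2$, $h(0)=(1,-1)$, and $M$ is large. Keep (8), with $\varphi=6(3g+\kappa+\xi_1)$.

If $d^+\ne0$ and $g^+=0$, then $|v|\le3$ and $|w|\le7$. Hence $\xi^+=\pm\xi(0)$ if $g\ne0$, while for $g=0$ a state of the clock, or its negative, advances by one step. By induction, whenever $d(t)\ne0$ and $g(t)=0$, the vector $\xi(t)$ is, up to sign, a state reached by the clock by time $t$. So $|\varphi(t)|\ge6$ whenever $t<\tau$ and $d(t)\ne0$, which suffices for (10). Along the separating inputs of Lemma 4.2(i) no argument of $H$ is zero, so all nearby inputs separate the systems as well.

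## 5. DISCUSSION

Strong admissibility cannot be weakened to defect one in the description (2). For short experiments and efficient equivalence tests it can be weakened by exactly one parallel pair. One further parallel row, whether it enlarges that pair or creates a second one, already gives the worst case among all Heaviside networks up to a constant factor. This sharpens the contrast with nonlinearities that have the classical independence property, for which parallel rows of different lengths do no harm (Albertini and Dai Pra, 1995).

Three questions remain. At defect one we give a test for equivalence, but no explicit list of all systems equivalent to a given one. For systems that are minimal at every initial state we obtain the lower bounds at defect four, and we do not know whether two or three suffice. Finally, Theorems 3.2 and 4.4 use $H(0)=0$ and agreement at every input. If outputs are compared only for almost all inputs, two Heaviside sums with product zero may share jump hyperplanes, and our proof of the linear bound does not apply.
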